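# Limits on Preserving Metric Temporal Properties in Controller Synthesis for Golog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a Golog program interleaves the program's actions with steps of the robot platform. Hofmann and Lakemeyer showed that this preserves state formulas. We determine how far their guarantee extends to temporal properties. We consider future-only Metric Temporal Logic (MTL) over fluents, with the pointwise semantics and strictly increasing time stamps. We show that a fixed property of a program with $2n$ actions needs $\Omega(n)$ subformulas once platform steps may be inserted, and has no such formula for a program with loops. More generally, on finite traces, every formula that is invariant under inserted steps defines the language of a timed automaton. Up to auxiliary fluents, these formulas define exactly the timed automaton languages closed under insertion. Nevertheless, some invariant formula has no equivalent without punctual intervals. Finally, for formulas promised to be invariant on infinite traces, model checking is EXPSPACE-complete and controller synthesis with fixed resources is decidable. Both problems are undecidable for full MTL on infinite traces.

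## 1 Introduction

A Golog program (Levesque et al. 1997) describes a robot's task without the details of its hardware. Hofmann and Lakemeyer (2021) supply these details by synthesis: a controller runs the program together with a platform model and adds platform actions where the constraints require them. They prove that at every point of an execution, the same fluent state formulas hold as in the corresponding trace of the program.

One would like the same guarantee for temporal properties, so that a property checked on the abstract trace remains true on the robot. In general, this fails. Consider $\mathbf G(\mathit{Moving}\supset\neg\mathbf F_{\le10}\mathit{Picking})$ and a trace that starts moving at time 1, stops at time 6, and starts picking at time 13. The trace satisfies the formula. If the platform takes a step at time 5, the formula is also evaluated there and becomes false, although the program behaves exactly as before.

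Without metric time, this is easy to repair, because every formula can be rewritten so that it ignores repeated states. In this paper, we show that no such repair exists for MTL, and we characterize what remains expressible. We assume throughout that formulas have only future operators, that they see a platform step as a repetition of the current state, and that distinct steps happen at distinct times. We call a formula *invariant* if such repetitions do not affect it. Our results are the following.

1. A fixed punctual response property needs $\Omega(n)$ subformulas on the executions of a program with $2n$ actions, whichever fluents the action theory provides. The bound is tight, and it can be exponential in the size of a terminating program (Theorem 2).
2. On finite words, every invariant formula is equivalent to a timed automaton. With auxiliary fluents, every timed automaton language closed under repetitions is obtained (Theorems 3 and 4).
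3. Some invariant formula on finite words is not equivalent to any formula without punctual intervals (Theorem 5).
4. For formulas promised to be invariant on infinite words, model checking is EXPSPACE-complete and control with fixed resources is in 3EXPTIME, with no restriction to safety properties (Corollary 1).

We discuss related work in Section 2 and define preservation in Section 3. Section 4 contains the main argument, which shows that an invariant formula cannot notice certain shifts of events. We derive the lower bound in Section 5 and construct the automaton in Section 6. Section 7 gives the example that needs punctuality, Section 8 treats infinite traces, and Section 9 concludes.

## 2 Related Work

In the pointwise semantics, MTL satisfiability is decidable but not primitive recursive on finite words, and undecidable on infinite words (Ouaknine and Worrell 2006; 2007). Bouyer, Bozzelli, and Chevalier (2006), building on D'Souza and Madhusudan (2002), showed that control with fixed resources is decidable for MTL on finite words and for Safety MTL on infinite words. Hofmann and Lakemeyer (2021) apply the first result to Golog and suggest the second for non-terminating programs. Hofmann and Schupp (2022) extend the approach to programs with clocks.

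Metric Interval Temporal Logic (MITL) forbids punctual intervals and can be translated to timed automata (Alur, Feder, and Henzinger 1996). Its control problem with fixed resources is in 3EXPTIME (see Brihaye et al. 2016). Other tractable fragments limit where punctual intervals may occur (Bouyer et al. 2007; Bouyer, Srivathsan, and Vishwanath 2025; Ho et al. 2026), or bound the number of events per time unit (Wilke 1994). Invariance is a semantic condition and imposes neither restriction.

Invariance under stuttering goes back to Lamport (1983). Peled and Wilke (1997) showed that the stutter-invariant properties of linear temporal logic (LTL) are those expressible without *next*. For MTL, D'Souza and Prabhakar (2007) compare the pointwise and continuous semantics, and Furia and Rossi (2010) relate continuous time to periodic sampling. We know of no earlier result on the expressive power of stutter-invariant pointwise MTL.

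We use several known ideas. Lemma 1 is a timed relative of the stuttering principle of Kučera and Strejček (2005). Lemma 2 exploits the blindness of future operators to inserted events, which also underlies the results of Ouaknine and Worrell. Madnani, Krishna, and Pandya (2014) use additional events and propositions to eliminate operators while preserving satisfiability. Our example builds on the inability of MITL to count (Hirshfeld and Rabinovich 2007).

## 3 Programs, Executions, and MTL

**Timed words.** A *timed word* over a finite set $P$ is a non-empty sequence $\rho=(\sigma_0,t_0)(\sigma_1,t_1)\ldots$ with letters $\sigma_i\subseteq P$ and rational times $0=t_0<t_1<\cdots$. If the word is infinite, its times are unbounded. We call $\rho$ a *timing* of its letter sequence and identify each position, or *event*, with its time. A *change* is an event that is the first one or whose letter differs from the preceding letter. An *extension* of $\rho$ assigns values to additional propositions at the same events. A *projection* removes propositions.

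**MTL.** Formulas are built from propositions with Boolean connectives and $\mathbf U_I$, where $I$ is a non-empty interval with rational or infinite endpoints. The formula $\alpha\,\mathbf U_I\,\beta$ holds at $t$ if $\beta$ holds at some event $t'>t$ with $t'-t\in I$ and $\alpha$ holds at all events strictly between. A word satisfies a formula if the formula holds at time 0.

We write $\mathbf F_I\alpha=\top\,\mathbf U_I\,\alpha$ and $\mathbf G_I\alpha=\neg\mathbf F_I\neg\alpha$, and omit $I=[0,\infty)$. The *window* of $\mathbf F_I$ at $t$ is the set of later events in $t+I$. MITL is the fragment without singleton intervals. The size $|\phi|$ is the number of distinct subformulas. The formula
$$\mathbf N\alpha=\bigvee_\sigma\big(\sigma\wedge\sigma\,\mathbf U\,(\neg\sigma\wedge\alpha)\big),$$
where $\sigma$ ranges over letters, says that $\alpha$ holds at the next change.

Let $I^-$ be the set of positive numbers below all elements of $I$. Then
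$$\alpha\,\mathbf U_I\,\beta\;\equiv\;\mathbf F_I\beta\wedge(\alpha\,\mathbf U\,\beta)\wedge\mathbf G_{I^-}(\alpha\wedge\alpha\,\mathbf U\,\beta),\tag{1}$$
and the first conjunct can be dropped if $I$ is unbounded. For the direction from right to left, take as witness the first $\beta$-event after the last event in $\{t\}\cup(t+I^-)$. Splitting off interval endpoints then gives a *normal form* of size $O(|\phi|)$ whose only modalities are $\mathbf U$, $\mathbf F_{=n}$ with $n>0$, and bounded $\mathbf F_{(a,b)}$.

Two timings of a sequence are *similar* if corresponding distances between events compare in the same way with every integer. Similar words satisfy the same formulas with integer constants.

**Timed automata.** We use nondeterministic timed automata (TAs), with Büchi acceptance on infinite words (Alur and Dill 1994). Their languages are taken within the timed words defined above. A *symbolic alphabet* $\Gamma$ is a finite set of triples consisting of a letter, a guard, and a set of clocks to reset. For a word $\gamma$ over $\Gamma$, the set $\mathit{tw}(\gamma)$ contains the timed words that conform to it.

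**Theorem 1** (Alur, Feder, and Henzinger 1996; for the pointwise semantics, Brihaye, Estiévenart, and Geeraerts 2013; 2014). *An MITL formula of length $\ell$ with integer constants at most $K$ has an equivalent TA, on finite as well as on infinite words. The TA has $\mathrm{poly}(\ell,K)$ clocks and size $2^{\mathrm{poly}(\ell,K)}$, and it can be generated in space $\mathrm{poly}(\ell,K)$.*

**Definition 1** (Padding and Invariance). A *padding* of $\rho$ is a timed word obtained by adding zero or more events, each with the letter of the latest earlier event of $\rho$. Paddings of finite words are finite. A formula is *invariant on* a letter sequence $u$ if every timing of $u$ agrees on it with all its paddings. It is *invariant* if it is invariant on all finite sequences, and *$\omega$-invariant* if it is invariant on all infinite sequences.

**Programs.** We follow Hofmann and Lakemeyer (2021). Let $\Sigma$ be a basic action theory with a finite domain and a fully known initial state, let $\mathcal P_\Sigma$ be its set of primitive formulas, and let $\delta$ be a program. A trace $\tau=(a_1,t_1)\ldots(a_n,t_n)$ of $\delta$ with $0<t_1<\dots<t_n$ has the *fluent word*
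$$\mathit{fw}(\tau)=(S_0,0)(S_1,t_1)\ldots(S_n,t_n),$$
where $S_i\subseteq\mathcal P_\Sigma$ is the state after $i$ actions. Neither $\Sigma$ nor $\delta$ refers to time. Hence every retiming of a trace is a trace with the same states.

An *execution* is a timed word $\rho$ accepted by $(\mathit{PTA}(\Sigma,\delta)\times\mathcal R)\parallel\mathcal C$ for a platform $\mathcal R$ and a controller $\mathcal C$. The transition system $\mathit{PTA}(\Sigma,\delta)$ first reads the initial state. Each further step either performs a program action and reads the resulting state, or takes a self-loop that repeats the current state. It accepts when the program may stop. We allow it to be infinite if $\delta$ has traces of unbounded length. The program actions in $\rho$ form a trace $\mathit{tr}(\rho)$ of $\delta$, and the projection of $\rho$ to $\mathcal P_\Sigma$ is a padding of $\mathit{fw}(\mathit{tr}(\rho))$.

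**Definition 2** (Preservation). Let $\phi,\psi$ be MTL formulas over $\mathcal P_\Sigma$. Then $\phi$ *represents* $\psi$ for $\delta$ if, for every platform, controller, and execution $\rho$,
$$\rho\models\phi\iff\mathit{fw}(\mathit{tr}(\rho))\models\psi.$$
A formula is *preserved* for $\delta$ if it represents itself.

**Proposition 1.** *A formula represents some formula for $\delta$ iff it is preserved for $\delta$ iff it is invariant on the letter sequences of all fluent words of $\delta$.*

*Proof.* Executions project to paddings, so invariance implies preservation. Conversely, take a platform with one accepting location and a self-loop, and a controller that allows everything. Then every padding of every retiming of a fluent word occurs in an execution. A representing formula has the same value on all paddings of one fluent word, including the word itself. ∎

## 4 Moving Events

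A formula evaluated at time $t$ can inspect the state at $t+1$. However, it usually cannot tell whether this state begins at $t+1$, or began slightly earlier and is merely repeated there. We now show that the exceptions are sparse.

Fix a formula $\phi$ in normal form. After scaling time, its constants are integers bounded by some $K\ge1$. Let $d$ be its modal depth plus one and let $H=dK$. Let $\rho$ be a finite or infinite timed word.

We need shifts that behave like infinitesimals. Every countable linear order embeds into the rationals, so there is an order embedding $h$ of the lexicographically ordered set $(\mathbb Q\cap[0,1))\times\mathbb Z\times\mathbb Z$ into $\mathbb Q\cap(-\frac12,\frac12)$ with $h(0,0,0)=0$. Put
$$\langle t,x,y\rangle=\lfloor t\rfloor+h(t-\lfloor t\rfloor,x,y).$$
This map is strictly increasing in the lexicographic order, and $\langle t+n,x,y\rangle=\langle t,x,y\rangle+n$ for integers $n$.

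**Definition 3** (Cuts). A *cut set* is a set $C$ of rationals $s\ge1$, which need not be events. Let $\kappa_C(t)=|C\cap\{t,t-1,t-2,\ldots\}|$.

1. The word $\rho_C$ arises from $\rho$ by moving each event $t$ to $\langle t,-\kappa_C(t),0\rangle$.
2. Its padding $\rho[C]$ has, for each event $t$ of $\rho$, a *block* of events $(t,c)$ at the times $\langle t,-\kappa_C(t),c\rangle$, where $0\le c\le2d$. We call $c$ the *column*.
3. For $n\in\mathbb N$, the time $t+n$ is *tied* to $t$ if none of $t+1,\ldots,t+n$ is in $C$.

In $\rho_C$, an integer distance $n$ between events remains $n$ if they are tied, and falls into $(n-1,n)$ otherwise. Other distances keep their position relative to the integers. In particular, $\rho_\emptyset$ is similar to $\rho$. The windows at $(t,c)$ in $\rho[C]$ are as follows, where blocks that do not exist are ignored.

- **(E)** The window of $\mathbf F_{=n}$ consists of $(t+n,c)$ if $t+n$ is tied to $t$, and is empty otherwise.
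- **(W)** The window of $\mathbf F_{(a,b)}$ has three parts. It contains all blocks strictly between $t+a$ and $t+b$. Of block $t+a$, it contains the columns above $c$ if $t+a$ is tied to $t$, and nothing otherwise. Of block $t+b$, it contains the columns below $c$ if $t+b$ is tied to $t$, and everything otherwise.

**Definition 4** (Fresh Events and Safe Cuts). The *label* $\lambda(t,c)$ is the set of subformulas of $\phi$ that hold at $(t,c)$ in $\rho[C]$. A subformula is *fresh at* an event $t$ if it occurs in a label of block $t$, but in no label of a block in $(t-1,t)$. An event is *fresh* if some subformula is fresh at it. A time $s\ge1$ is *safe for $C$* if none of $s,s+1,\ldots,s+H$ is a fresh event.

Call a set of events *sparse* if its elements are at least 1 apart. For each subformula, the events at which it is fresh form a sparse set. Furthermore, the labels of block $t'$ depend only on the cuts from $t'+1$ on. Thus the safety of $s$ depends only on $C\cap(s,\infty)$.

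We first show that blocks are uniform in the middle, and usually also at the beginning:

**Lemma 1.** *For every cut set and every event $t$:*

1. *$\lambda(t,d-1)=\lambda(t,d)=\lambda(t,d+1)$.*
2. *If none of $t+1,\ldots,t+(d-1)K$ is a fresh event, then $\lambda(t,0)=\dots=\lambda(t,d+1)$.*

*Proof.* All subformulas have modal depth below $d$, so both parts follow from this claim: a subformula of modal depth $k$ has the same value at $(t,c)$ and $(t,c+1)$, provided that $0\le c<2d-k$ and that either $c\ge k$ or none of $t+1,\ldots,t+kK$ is a fresh event. We use induction on the subformula. Propositions and Boolean connectives are immediate.

- **$\alpha\,\mathbf U\,\beta$.** By induction, $\alpha$ and $\beta$ have the same values at $(t,c+1)$ as at $(t,c+2)$. If $\beta$ holds there, the formula holds at both $(t,c)$ and $(t,c+1)$. If neither holds there, it fails at both. If only $\alpha$ holds there, its value at $(t,c)$ is its value at $(t,c+1)$.
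- **$\mathbf F_{=n}\alpha$.** Use (E) and the induction hypothesis at $t+n$.
- **$\mathbf F_{(a,b)}\alpha$.** By (W), passing from column $c$ to $c+1$ can only remove $(t+a,c+1)$ from the window and add $(t+b,c)$.

  If the first is removed, both windows contain $(t+a,c+2)$, where $\alpha$ has the same value by induction. If the second is added and $c\ge k$, both windows contain $(t+b,c-1)$, where $\alpha$ again has the same value. If it is added and $c<k$, then $t+b$ is not fresh. So if $\alpha$ holds at $(t+b,c)$, it also holds in a block in $(t+b-1,t+b)$, which lies in both windows. ∎

Next, we show that an invariant formula does not notice safe cuts:

**Lemma 2.** *Let $\phi$ be invariant on the letter sequence of $\rho$. Let $C$ and $D$ be disjoint cut sets such that every element of $D$ is safe for $C$. Then $\rho[C]\models\phi$ iff $\rho[C\cup D]\models\phi$.*

*Proof.* Let $e=\kappa_D$. We construct $\rho^*$ from $\rho[C]$ by adding $e(t)$ columns at the front of each block $t$. Its events $(t,c)$ lie at $\langle t,-\kappa_C(t),c\rangle$ for $-e(t)\le c\le2d$ and carry the letter of $t$. Its windows are again given by (E) and (W), with ties determined by $C$.

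The word $\rho^*$ is a padding of the timing $t\mapsto\langle t,-\kappa_C(t),-e(t)\rangle$. In this timing, the distance between events $t$ and $t+n$ remains $n$ if $C\cup D$ avoids $t+1,\ldots,t+n$, and falls into $(n-1,n)$ otherwise. The timing is therefore similar to $\rho_{C\cup D}$. By invariance, $\rho^*$ and $\rho[C\cup D]$ agree on $\phi$.

It remains to compare $\rho^*$ with $\rho[C]$. Let $\lambda$ be the labelling of $\rho[C]$ and define
$$\pi_t(c)=\max\big(c,\min(c+e(t),d)\big),\qquad\lambda^*(t,c)=\lambda(t,\pi_t(c)).$$
The map $\pi_t$ is a monotone surjection onto $\{0,\ldots,2d\}$, and only $d$ can have several preimages. We show by induction that a subformula holds at $(t,c)$ in $\rho^*$ iff it belongs to $\lambda^*(t,c)$. As $e(0)=0$ and $\pi_0(0)=0$, this proves the lemma. Propositions and Boolean connectives are immediate.

For $\alpha\,\mathbf U\,\beta$, consider the sequence of labels strictly after $(t,c)$ in $\rho^*$. It arises from the sequence strictly after $(t,\pi_t(c))$ in $\rho[C]$ by repeating entries finitely often. This also holds if it begins with further copies of column $d$, because these equal $\lambda(t,d+1)$ by Lemma 1. Repetition does not affect whether some entry contains $\beta$ and all earlier entries contain $\alpha$.

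For a metric operator, we compare the window at $(t,c)$ in $\rho^*$ with the window at $(t,\pi_t(c))$ in $\rho[C]$. Each block carries the same set of labels in both words. So we only need to consider a block $t'=t+n$ that is tied to $t$, where $n\le K$ is an endpoint of the interval. For ${\bowtie}\in\{<,=,>\}$, let
$$S^*_{\bowtie}=\{\lambda^*(t',c')\mid c'\bowtie c\},\qquad S_{\bowtie}=\{\lambda(t',c')\mid c'\bowtie\pi_t(c)\}.$$
Since $e(t')\ge e(t)$, there are two cases.

1. Let $e(t')=e(t)$. Then $\pi_{t'}=\pi_t$, so $S^*_==S_=$. The columns above $c$ are mapped onto the columns above $\pi_t(c)$, possibly together with column $d$ if $\pi_t(c)=d$. The same holds for the columns below $c$. By Lemma 1(1), $S^*_>=S_>$ and $S^*_<=S_<$.

2. Let $e(t')>e(t)$. Then some $s\in\{t+1,\ldots,t'\}$ is in $D$. As $s$ is safe, none of $t',t'+1,\ldots,t'+(d-1)K$ is a fresh event. By Lemma 1(2), column $c'$ of block $t'$ has the label $\lambda(t',\max(c',d))$ in both words. Either $c$ and $\pi_t(c)$ are both at most $d$, or they are equal. Together with $\lambda(t',d)=\lambda(t',d+1)$, this gives $S^*_==S_=$ and $S^*_>=S_>$.

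   The sets $S^*_<$ and $S_<$ matter only if $n$ is the right endpoint of an open interval. As $t'$ is not fresh, every subformula in their labels also occurs in a block in $(t'-1,t')$, and this block lies in both windows.

In both cases, the same subformulas occur in the two windows. ∎

## 5 A Lower Bound

Consider a robot with actions $\mathit{send}$ and $\mathit{recv}$, and a fluent $R$ that is true exactly when some $\mathit{recv}$ has occurred. On the fluent word of a trace $\mathit{send}^n\,\mathit{recv}^n$, the formula
$$\psi_{\mathrm{resp}}=\mathbf G(\neg R\supset\mathbf F_{=1}R)$$
says that every $\mathit{send}$ is answered exactly one time unit later. Note that $\mathbf G$ is strict and skips the initial event.

**Theorem 2.** *Let $\Sigma$ contain $R$ and any further fluents.*

1. *If $\mathit{send}^n\,\mathit{recv}^n$ is an action sequence of $\delta$, every formula over $\mathcal P_\Sigma$ that represents $\psi_{\mathrm{resp}}$ for $\delta$ has size $\Omega(n)$. The constant does not depend on $\Sigma$ or $\delta$.*
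2. *If this is the only action sequence of $\delta$ and some fluent is flipped by every action, then size $O(n)$ suffices.*

*Proof.*

1. Let $\phi$ be the normal form of a representing formula. We show $|\phi|\ge n$. Scale time by a positive integer $g$ that makes all constants integral, so that the required delay becomes $g$. Let $\rho$ be the fluent word with the $i$-th $\mathit{send}$ at $i/(n+1)$ and the $i$-th $\mathit{recv}$ at $g+i/(n+1)$. By Proposition 1, $\phi$ is invariant on its letter sequence, and $\rho[\emptyset]\models\phi$.

   The $\mathit{recv}$ events are less than 1 apart, so each subformula is fresh at no more than one of them. If $|\phi|<n$, some $\mathit{recv}$ event $s$ is not fresh. There are no events from $s+1$ on, so $s$ is safe for $\emptyset$. By Lemma 2, $\rho[\{s\}]\models\phi$. But this word is a padding of the fluent word $\rho_{\{s\}}$, in which one $\mathit{send}$ has no event exactly $g$ later. This contradicts representation.

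2. Define $\mathbf N$ using only the flipped fluent. Then $\beta_i=\neg\mathbf N^{2n-i+1}\top$ holds exactly from the $i$-th action on. The formula
$$\bigwedge_{i=1}^n\neg\beta_i\,\mathbf U\,\big(\beta_i\wedge(\neg\beta_{n+i}\,\mathbf U_{=1}\,\beta_{n+i})\big)$$
represents $\psi_{\mathrm{resp}}$ and has $O(n)$ subformulas. ∎

With a binary counter in the fluents, a terminating program and an action theory of size polynomial in $k$ can have $n=2^k$. The lower bound is then exponential in $k$, within the class of programs treated by Hofmann and Lakemeyer. For the program $\mathit{send}^*;\mathit{recv}^*$ with both actions always possible, no formula represents $\psi_{\mathrm{resp}}$.

## 6 Constructing a TA from an Invariant Formula

We now make as many cuts as possible. The remaining ties lead to sparse sets of events, and on sparse sets MITL can test exact distances. We keep $\phi$, $K$, $d$, and $H$ from Section 4.

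Let $M$ be a finite set of new propositions, called *markers*. An extension of $\rho$ by markers *induces* the cut set
$$C=\{s\ge1\mid\text{none of }s,s+1,\ldots,s+H\text{ is a marked event}\}.$$
We also use a new proposition $q_{\psi,c}$ for each subformula $\psi$ and column $c$, and write $q_\psi=\bigvee_cq_{\psi,c}$.

**Lemma 3.** *In time polynomial in $|\phi|$, $K$, and $|M|$, one can construct an MITL formula $\Theta_M$ that holds in an extension of a finite or infinite word $\rho$ iff*

1. *each marker holds on a sparse set, and*
2. *for the induced cut set $C$, each $q_{\psi,c}$ holds at exactly those events $t$ for which $\psi$ holds at $(t,c)$ in $\rho[C]$.*

*Proof.* All requirements below are imposed at every event. For the first condition, we require $m\supset\neg\mathbf F_{(0,1)}m$ for each $m\in M$. Let $\mathbf E_0\chi=\chi$ and, for $n\ge1$,
$$\mathbf E_n\chi=\mathbf F_{(n-1,n]}\chi\wedge\neg\mathbf F_{(n-1,n)}\chi.$$
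If $\chi$ holds on a sparse set, then $\mathbf E_n\chi$ says that $\chi$ holds exactly $n$ time units later, and $\mathbf E_n\chi$ also holds on a sparse set. Let $\mathbf T_0\alpha=\alpha$ and, for $n\ge1$,
$$\mathit{tie}_n=\bigwedge_{i=1}^n\bigvee_{j=0}^H\bigvee_{m\in M}\mathbf E_{i+j}m,\qquad
\mathbf T_n\alpha=\mathit{tie}_n\wedge\bigvee_{j=0}^H\bigvee_{m\in M}\mathbf E_n(\alpha\wedge\mathbf E_jm).$$
By the definition of $C$, $\mathit{tie}_n$ holds at $t$ iff $t+n$ is tied to $t$. In that case, one of $t+n,\ldots,t+n+H$ is marked. Hence $\mathbf T_n\alpha$ holds at $t$ iff $t+n$ is an event that is tied to $t$ and satisfies $\alpha$.

We define $q_{\psi,c}$ column by column for propositions and Boolean connectives. For the modalities, we require
$$\begin{aligned}
q_{\mathbf F_{=n}\alpha,c}&\equiv\mathbf T_nq_{\alpha,c},\\
q_{\mathbf F_{(a,b)}\alpha,c}&\equiv\mathbf F_{(a,b)}q_\alpha\vee\mathbf T_a\bigvee_{c'>c}q_{\alpha,c'}\vee\mathbf T_b\bigvee_{c'<c}q_{\alpha,c'}\vee(\neg\mathit{tie}_b\wedge\mathbf F_{(a,b]}q_\alpha),\\
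q_{\alpha\mathbf U\beta,c}&\equiv B_{c+1}\vee\big(A_{c+1}\wedge(A_0\,\mathbf U\,B_0)\big),
\end{aligned}$$
where
$$A_i=\bigwedge_{i\le j\le2d}q_{\alpha,j},\qquad B_i=\bigvee_{i\le j\le2d}\Big(q_{\beta,j}\wedge\bigwedge_{i\le l<j}q_{\alpha,l}\Big).$$
The first two lines restate (E) and (W). The third distinguishes whether the witness lies in the current block or in a later one. The second condition now follows by induction on $\psi$. ∎

On finite words, the markers can be chosen so that all induced cuts are safe:

**Theorem 3.** *Let $\phi$ be an MTL formula with integer constants at most $K$. One can construct a TA $\mathcal A_\phi$ with $\mathrm{poly}(|\phi|,K)$ clocks and size $2^{\mathrm{poly}(|\phi|,K)}$ such that*
$$\rho\in L(\mathcal A_\phi)\iff\rho\models\phi$$
*for every finite timed word $\rho$ on whose letter sequence $\phi$ is invariant. In particular, this holds for all finite words if $\phi$ is invariant, and for the fluent words of every program for which $\phi$ is preserved.*

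*Proof.* Assume that $\phi$ is in normal form, and let $M$ contain a marker $m_\psi$ for each subformula $\psi$. Let $\mathit{Fresh}$ require, for each $\psi$, that the first $q_\psi$-event (if any) satisfies $m_\psi$, and that every event satisfies $m_\psi\supset q_\psi$ and
$$q_\psi\supset\neg(\neg q_\psi\,\mathbf U_{<1}\,m_\psi)\wedge\neg\big(\neg q_\psi\,\mathbf U_{\ge1}\,(q_\psi\wedge\neg m_\psi)\big).$$
Together with $\Theta_M$, this says that $m_\psi$ marks exactly the events at which $\psi$ is fresh for the induced cut set. We obtain $\mathcal A_\phi$ by applying Theorem 1 to $\Theta_M\wedge\mathit{Fresh}\wedge q_{\phi,0}$ and projecting away the new propositions.

Let $Z$ be the finite set of times $s\ge1$ that do not exceed the last event of $\rho$ and differ from some event by an integer. Cuts outside $Z$ have no effect. Starting from $\emptyset$, go through $Z$ in decreasing order and add each time that is safe for the current cut set. Call the result $C^*$. By invariance and repeated use of Lemma 2,
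$$\rho\models\phi\iff\rho[\emptyset]\models\phi\iff\rho[C^*]\models\phi.\tag{2}$$
The safety of $s$ depends only on the cuts above $s$. So $C^*$ is the unique solution of
$$C=\{s\in Z\mid s\text{ is safe for }C\}.\tag{3}$$

Put $m_\psi$ on the events where $\psi$ is fresh for $C^*$. By (3), the induced cut set agrees with $C^*$ on $Z$. Setting the $q_{\psi,c}$ according to $\rho[C^*]$ therefore gives an extension that satisfies $\Theta_M\wedge\mathit{Fresh}$. Conversely, in every such extension, the induced cut set restricted to $Z$ solves (3), so it is $C^*$. Thus $\mathcal A_\phi$ accepts $\rho$ iff $\rho[C^*]\models\phi$, and the claim follows from (2). ∎

The automaton does not depend on the program. Moreover, no smaller class of languages that is closed under projection would suffice:

**Theorem 4.** *Let $L$ be a set of finite timed words that contains all paddings of its members. Then $L$ is accepted by a TA iff it is a projection of the language of an invariant MTL formula.*

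*Proof.* One direction follows from Theorem 3, as TA languages are closed under projection. For the other, we adapt the usual encoding of runs (cf. Wilke 1994).

Take a TA for $L$ in which every atomic guard $g$ is an upper or a lower bound on a clock $x$. A *period* of $x$ consists of the transitions after a reset of $x$, up to and including the next reset if there is one. The first transition occurs at time 0 and counts as a reset of every clock. All tests of $g$ in a period succeed iff the *critical* test succeeds, which is the last one for an upper bound and the first one for a lower bound.

We add propositions that store the latest transition, and a bit that flips with every transition. For each $g$, we add a bit $p_g$ that flips exactly at the critical tests of $g$, and a flag $r_g$ which says that the latest transition opens a period with a test of $g$.

We require that the changes of the extended word spell an accepting path whose first transition is enabled at time 0, and that all letters, bits, and flags are correct. This is a first-order property of the letter sequence and is unaffected by padding. It is expressible in LTL (Gabbay et al. 1980). Using $\mathbf N$, we also require at every change with $r_g$ that
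$$(p_g\wedge p_g\,\mathbf U_I\,\neg p_g)\vee(\neg p_g\wedge\neg p_g\,\mathbf U_I\,p_g),$$
where $I$ is the set of values that satisfy $g$. This constrains only distances between changes, so the whole formula is invariant. Its models project to the paddings of accepted words, which form $L$. ∎

## 7 An Invariant Property beyond MITL

Theorem 3 and the theorem of Peled and Wilke suggest that punctual intervals could be removed from invariant formulas. Without auxiliary propositions, this is false.

We use four letters $a_0,b_0,a_1,b_1$, given by two fluents, and read their indices modulo 2. A finite word is *well-formed* if its changes spell $w_0\ldots w_\ell$, where the *phase* $w_j$ is $a_j(b_ja_j)^{n_j}$ with $n_j\ge1$ and $n_\ell=1$. Let $x_j,y_j,z_j$ be the first three changes of phase $j$. The language $L_{\mathrm{ex}}$ consists of the well-formed words that satisfy, for all $j<\ell$,
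$$y_{j+1}<x_j+1\quad\text{and}\quad z_{j+1}=z_j+1.\tag{$P_j$}$$

**Theorem 5.** *On finite words, $L_{\mathrm{ex}}$ is defined by an invariant MTL formula, but by no future-only MITL formula, even with rational constants.*

*Proof.* **Definability.** Well-formedness is a first-order property and hence expressible in LTL. Let
$$\chi_j=a_j\wedge(\mathbf F_{=1}a_{j+1}\vee\mathbf Ga_j),\qquad
\xi_j=\mathbf F_{<1}b_{j+1}\wedge\mathbf N\mathbf N(\neg\chi_{j+1}\,\mathbf U_{=1}\,\chi_{j+1}).$$
We require $\xi_j$ at $x_j$ for all $j<\ell$. One formula can express this: $\xi_j$ depends only on the parity of $j$, the event $x_j$ is the first event or a change from $a_{j-1}$ to $a_j$, and $j<\ell$ iff $\mathbf Fa_{j+1}$ holds there.

We claim that if $j=\ell$ or $(P_j)$ holds, then $z_j$ is the first $\chi_j$-event of phase $j$. For $j=\ell$, only the disjunct $\mathbf Ga_j$ can hold, and it first holds together with $a_j$ at $z_j$. If $(P_j)$ holds, then $z_j$ satisfies $\mathbf F_{=1}a_{j+1}$. An earlier $a_j$-event $t$ of the phase violates $\mathbf Ga_j$. It also has $y_{j+1}<t+1<z_{j+1}$, so an event at $t+1$ can only carry $b_{j+1}$. This proves the claim.

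Consequently, if $j+1=\ell$ or $(P_{j+1})$ holds, then $\xi_j$ holds at $x_j$ iff $(P_j)$ holds. By downward induction on $j$, the formula defines $L_{\mathrm{ex}}$. It is invariant because membership depends only on the changes.

**Non-definability.** Let $\theta$ be an MITL formula whose constants are multiples of $1/g$ and at most $K$, for positive integers $g$ and $K$. By (1), we may assume that it uses only $\mathbf U$ and $\mathbf F_I$ with bounded non-singleton $I$. Let $k$ be its modal depth. Choose $n=k+2$, $\ell=(k+1)K+1$, and a rational $\eta>0$ with $(2n+2\ell)\eta<1/g$.

Let $\rho$ be the well-formed word in which every event is a change, $n_j=n$ for $j<\ell$, and event number $i\ge0$ of phase $j$, written $[j,i]$, occurs at
$$j+(i-2j)\eta\quad\text{if }i\le1,\qquad j+i\eta\quad\text{if }i\ge2.$$
Then $\rho\in L_{\mathrm{ex}}$. Moving $[0,2]$ to $\frac52\eta$ gives a word $\rho'\notin L_{\mathrm{ex}}$.

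We first show the following for $\rho$: if a subformula has modal depth $r$ and $j+rK<\ell$, then its value at $[j,i]$ for $i\le2n-2r$ depends only on the parity of $i$. Only the modalities need an argument. We compare $[j,i]$ with $[j,i+2]$, where $i+2\le2n-2r$. By induction, the values of the arguments in phases $j,\ldots,j+K$ depend only on parity up to index $i+4$.

- For $\mathbf U$, the value at $[j,i]$ is a function of the value at $[j,i+2]$, determined by the arguments at indices $i+1$ and $i+2$. The value at $[j,i+2]$ is the same function of the value at $[j,i+4]$. This function is constant or the identity, so the two values agree.
- For $\mathbf F_I$, a phase $j'$ lies inside both windows or outside both, unless $j'-j$ is an endpoint of $I$. At the left endpoint, both windows contain all $[j',i']$ with $i'\ge i+3$. At the right endpoint, we have $j'>j$, both windows contain $[j',0]$ and $[j',1]$, and neither contains an index above $i+2$. In either case, the windows differ only in events whose argument values also occur in their intersection.

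Now compare $\rho$ with $\rho'$. Only the windows of $[0,2]$ differ, and only in events $[j',2]$ where $j'\in\{1,\ldots,K\}$ is an endpoint of the interval. By the above, $[j',0]$, $[j',2]$, and $[j',4]$ satisfy the same subformulas in $\rho$. Both windows contain $[j',4]$ if $j'$ is the left endpoint, and $[j',0]$ if it is the right endpoint. By induction, every subformula has the same values in $\rho$ and $\rho'$. Hence $\theta$ does not define $L_{\mathrm{ex}}$. ∎

## 8 Synthesizing a Controller for Infinite Traces

On an infinite word, we cannot choose cuts from right to left. However, Lemma 2 allows infinitely many cuts at once. This suffices for verification and control, as long as the cuts do not change the outcome of any clock test.

**Theorem 6.** *Let $\phi$ be $\omega$-invariant and let $\Gamma$ be a symbolic alphabet with clocks $X$, where all constants of $\phi$ and $\Gamma$ are integers at most $K$. Then*
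$$\mathit{Bad}=\{\gamma\in\Gamma^\omega\mid\text{some }\rho\in\mathit{tw}(\gamma)\text{ violates }\phi\}$$
*is accepted by an effectively constructible Büchi automaton with $2^{\mathrm{poly}(|\phi|,|X|,K)}$ states.*

*Proof.* Assume that $\phi$ is in normal form. Let $M$ contain a marker $m_\psi$ for each subformula and a marker $m_x$ for each clock. Call an extension of $\rho\in\mathit{tw}(\gamma)$ a *witness* if it satisfies $\Theta_M\wedge\neg q_{\phi,0}$ and each $m_x$ marks exactly the events at which $x$ has a value in $\{1,\ldots,K\}$ before the resets. These events form a sparse set, because a clock with an integer value needs at least one time unit to reach a positive integer again, whether or not it is reset. We show that $\gamma\in\mathit{Bad}$ iff there is a witness.

Let $\rho\in\mathit{tw}(\gamma)$ violate $\phi$. Place the $m_x$ as prescribed, and put $m_\psi$ where $\psi$ is fresh for $\emptyset$. Every element of the induced cut set $C$ is safe for $\emptyset$. By invariance and Lemma 2, $\rho[C]$ violates $\phi$. Its labels give a witness by Lemma 3.

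Conversely, take a witness with induced cut set $C$. Then $\rho[C]$ violates $\phi$, and by invariance so does $\rho_C$. It remains to show $\rho_C\in\mathit{tw}(\gamma)$. The value of a clock at an event $t'>0$ of $\rho$ is $t'-t$, where $t$ is its last reset or 0.

- If this value is not an integer, it keeps its position relative to the integers.
- If it is an integer $n>K$, the new value is in $(n-1,n]$ and still exceeds $K$.
- If it is in $\{1,\ldots,K\}$, then $t'$ is marked. As $H\ge K$, none of $t+1,\ldots,t'$ is a cut, so the value is unchanged.

Thus all guards remain satisfied.

By Theorem 1, a timed Büchi automaton can read $\gamma$, guess the new propositions, check $\Theta_M\wedge\neg q_{\phi,0}$, and use the clocks $X$ to check the guards and the markers $m_x$. The region construction (Alur and Dill 1994) turns it into a Büchi automaton of the stated size for its untimed language. The restriction to rational times is harmless, since every timing with real times is similar to one with rational times. ∎

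**Corollary 1.** *For formulas $\phi$ promised to be $\omega$-invariant, with constants in binary:*

1. *Deciding whether all infinite words of a timed Büchi automaton satisfy $\phi$ is EXPSPACE-complete.*
2. *Let the plant be a deterministic TA in which all locations accept, the first step occurs at time 0, and all later delays are positive. Let the controller's clocks, precision, and largest constant be given. It is decidable in 3EXPTIME whether some controller makes all time-divergent infinite runs satisfy $\phi$. If so, a finite-state controller can be constructed.*

*Proof.* After scaling, $K$ is at most exponential in the input.

1. We check whether the symbolic word of some accepting path is in $\mathit{Bad}$. The product has doubly exponential size and can be searched on the fly in exponential space.

   For hardness, recall that MTL satisfiability on infinite words with events exactly at the times $0,1,2,\ldots$ is EXPSPACE-hard (Alur and Henzinger 1993). For a new proposition $p$, let
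$$\mathit{tick}=(p\wedge p\,\mathbf U_{=1}\neg p)\vee(\neg p\wedge\neg p\,\mathbf U_{=1}\,p).$$
Require $\mathit{tick}$ initially and $\mathit{tick}\supset\mathbf F_{=1}\mathit{tick}$ everywhere. This holds iff $p$ flips exactly at the positive integers, and then $\mathit{tick}$ holds exactly at the integers. Conjoin the given formula, relativized to $\mathit{tick}$ by recursively replacing $\alpha\,\mathbf U_I\,\beta$ with $(\mathit{tick}\supset\alpha)\,\mathbf U_I\,(\mathit{tick}\wedge\beta)$. The result is $\omega$-invariant and is satisfiable iff the given formula is. Check its negation against a universal automaton.

2. Controllers with the given resources correspond to strategies in a game on the finite region graph of the plant and the controller's clocks (D'Souza and Madhusudan 2002; Bouyer, Bozzelli, and Chevalier 2006). In each round, the controller offers a set of symbolic actions and the environment selects one. An offer must be deterministic, must not restrict the environment, and must not block the plant. These conditions depend only on the current vertex.

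   A controller is correct iff none of its plays is in $\mathit{Bad}$. Determinizing the automaton from Theorem 6 gives a parity game of triply exponential size with doubly exponentially many priorities. It can be solved in triply exponential time, and a positional winning strategy gives a finite-state controller. ∎

The promise itself is harder to check:

**Proposition 2.** *Invariance of MTL formulas is decidable but not primitive recursive, and $\omega$-invariance is undecidable.*

*Proof.* Given $\psi$, conjoin the requirement that a new proposition flips at every event after the first. Every proper padding of a model violates this requirement. So the conjunction is invariant iff $\psi$ has no finite model, and $\omega$-invariant iff $\psi$ has no infinite model. The lower bounds follow from those of Ouaknine and Worrell (2006; 2007), whose encodings use strictly increasing times.

For decidability, note that a finite padding can be built one event at a time. Hence $\phi$ is not invariant iff there is a finite word with exactly one marked event, which repeats the preceding letter, on which $\phi$ disagrees with its relativization to the unmarked events. This is an instance of MTL satisfiability on finite words. ∎

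## 9 Conclusion

We have shown how far the preservation theorem of Hofmann and Lakemeyer extends from state formulas to future-only MTL over fluents with strictly increasing times. On finite traces, every preserved formula is captured by a TA that does not depend on the program, and this is exact up to auxiliary fluents. A simple response property can only be recovered by a formula that grows with the length of the trace. In return, $\omega$-invariant constraints can be verified and controlled on infinite traces, including liveness constraints with punctual intervals.

Two of our assumptions cannot simply be dropped. If formulas may mention program actions, every formula can be represented by relativizing it to the events that carry such an action. If several steps may happen at the same time, as Hofmann and Lakemeyer allow, a fluent that is switched on and off within one instant can take the place of an action name. For a robot programmer, this suggests keeping program actions visible in any punctual property that is meant to survive the addition of a platform.

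For infinite words, we have shown that the symbolic words violating an $\omega$-invariant formula form an $\omega$-regular language. Whether the timed language of such a formula is always accepted by a timed Büchi automaton is left for future work.
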